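# Sliding Modes for Almost Every Right-Hand Side: Failure for Smooth Problems and a Kakeya Barrier for Polynomial Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a control problem has endpoint equality constraints, the passage to sliding modes is justified by the Lyusternik condition. We ask whether this condition can be dropped for almost every right-hand side $y$ of the constraints, in a Mayer problem with a fixed initial state and a compact control set. The answer is yes for one constraint and no for two or more. There is a $C^\infty$ problem with box control constraints in which, for almost every $y$ in a cube, the minimum is attained, exceeds the relaxed minimum, and admits only abnormal multipliers. For real-analytic data, the set of $y$ with a relaxation gap is meager. We do not decide whether it has measure zero, but we tie this question to geometric measure theory. A positive answer would follow from a measure-zero statement for sets accessible by polynomial cusps. A positive answer for all polynomial problems, with arbitrary compact convex control sets and any number of constraints, would imply the Kakeya conjecture for the upper Minkowski dimension in every Euclidean space.

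**Keywords** Sliding mode · Relaxation gap · Lyusternik condition · Sard theorem · Kakeya conjecture

**Mathematics Subject Classification** 49J45 · 49K15 · 28A75

## 1 Introduction

Sliding modes, or relaxed controls, are among the basic tools of optimal control; see Gamkrelidze [1] and Warga [2]. They make the set of velocities convex, and every relaxed trajectory is a uniform limit of ordinary ones. The approximating trajectories may, however, violate the endpoint constraints. The relaxed infimum can therefore be smaller than the original one, and we then speak of a *gap*.

This difficulty is central to Osmolovskii's paper [3], where second-order conditions for a strong minimum are deduced from conditions for a weak minimum in problems with sliding modes. The argument there splits into two cases. If the equality constraints satisfy the Lyusternik condition, Dmitruk's theorem [4] replaces sliding modes by ordinary controls while keeping these constraints exactly. If they do not, there are two opposite abnormal multipliers, and the second-order condition holds whether or not the process is optimal. All the information thus comes from the first case.

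Much is known about a single problem with a gap. Warga [5] showed that a gap forces abnormality. This principle was refined and extended by Palladino and Vinter [6], Motta, Rampazzo and Vinter [7], Palladino and Rampazzo [8], and Fusco and Motta [9]. Related controllability conditions appear in [10], and gaps caused by state constraints are studied in [11]. These results do not say how often a gap occurs.

It is natural to expect that gaps are exceptional. For a smooth problem in finite dimensions, Sard's theorem gives the Lyusternik condition for almost every right-hand side of the equality constraints. For a control problem with endpoint inequalities only, there is no gap for almost every right-hand side, because the value is monotone and a gap is a jump of this monotone function. Sard's theorem fails in infinite dimensions [12], but this alone settles nothing, since a critical value need not produce a gap. So the question is whether a problem with endpoint *equality* constraints has no gap for almost every right-hand side.

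We show that the answer is negative for $C^\infty$ data as soon as there are two constraints (Theorem 2.1). The example belongs to the class considered in [3], and it has a gap at almost every point of a cube.

For analytic data such an example is impossible, since the gap set is meager. More precisely, it is either null or covered by countably many compact sets, each accessible at all its points by cusps of polynomial width (Theorem 2.2). This geometric restriction has a partial converse. Every compact subset of the unit cube that is accessible by straight parabolic cusps lies in the gap set of a polynomial problem with a suitable compact convex control set (Theorem 2.3). Finally, a Besicovitch set of less than full upper Minkowski dimension would produce such an accessible set of positive measure (Theorem 2.4). Hence an almost-everywhere relaxation theorem for polynomial problems with arbitrary compact control sets would prove this form of the Kakeya conjecture. Arbitrary compact control sets are also the setting of the question that closes [3].

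Several ingredients are borrowed. Encoding binary digits by critical points is Kupka's idea [12]; see [13] for recent work on polynomial maps. Our smooth example is modeled on the rank-one surjections of Kaufman [14] and Bates [15]. The coding in Sect. 3.5 is in the spirit of Whitney's example [16] and Assouad's embeddings [17]. Sets of positive measure accessible by segments were discovered by Nikodym [18], and the projective change of variable that relates such sets to the Kakeya problem is standard; see [19].

Section 2 contains the setting and the results. The proofs occupy Sect. 3, and Sect. 4 lists what remains open.

## 2 The Gap Set of the Main Problem

### 2.1 Statement of the Main Problem

Throughout, $|\cdot|$ is the maximum norm, and distances and neighborhoods refer to it. We write $|\cdot|_2$ for the Euclidean norm and $\operatorname{meas}$ for Lebesgue measure. For $y\in\mathbb R^s$, consider the *main problem*

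$$\text{Minimize } F(x(1)) \quad\text{subject to}\quad K(x(1))=y, \tag{1}$$

$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=0,\qquad u(t)\in U\ \text{ a.e. in }[0,1]. \tag{2}$$

Here $U\subset\mathbb R^m$ is nonempty and compact, and the maps $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $F:\mathbb R^n\to\mathbb R$, $K:\mathbb R^n\to\mathbb R^s$ are continuously differentiable. A pair $(x,u)$ satisfying (2), with $u$ measurable, is a *process*. The problem is called *smooth*, *analytic* or *polynomial* if $f,F,K$ are $C^\infty$, real-analytic or polynomial, respectively. These terms put no further restriction on $U$.

### 2.2 Sliding Modes and the Gap Set

A *relaxed control* is a measurable family $\mu=(\mu_t)$ of probability measures on $U$. Its trajectory $x_\mu$ solves

$$\dot x=\int_U f(x,u)\,\mu_t(\mathrm du),\qquad x(0)=0.$$

We always assume that the relaxed trajectories exist on $[0,1]$ and are uniformly bounded. The set $\mathcal R$ of relaxed controls is convex, and it is compact and metrizable in the weak* topology. The map $\mu\mapsto x_\mu(1)$ is continuous [2].

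Let $V(y)$ and $\bar V(y)$ be the infima in (1) over ordinary and relaxed controls, with $\inf\emptyset=+\infty$. The *gap set* is

$$\mathcal G=\{y\in\mathbb R^s:\ \bar V(y)<V(y)\}.$$

Given controls $u^1,\dots,u^N$ with values in $U$, the *associated problem* of [3] is obtained by replacing the equation in (2) with

$$\dot x=f(x,u)+\sum_{i=1}^N\theta^i\big(f(x,u^i)-f(x,u)\big),\qquad \theta^i\ge0,\quad\sum_{i=1}^N\theta^i\le1 .$$

Its controls are $u,\theta^1,\dots,\theta^N$. A process of the main problem is identified with the process for which all $\theta^i=0$. A weak local minimum is a local minimum with respect to uniformly small changes of the controls.

In the minimum principle we use the Hamiltonian $pf(x,u)$ and the transversality condition $p(1)=\alpha_0F'+\beta K'$, where $\alpha_0\ge0$.

**Definition 2.1** The sliding mode method *breaks down* at $y$ if $V(y)=0$, this value is attained, $\bar V(y)\le-1$, and every optimal process has the following two properties:

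(a) it is not a weak local minimum in some associated problem with $N=2$;

(b) it satisfies the minimum principle only with $\alpha_0=0$.

Every such point belongs to $\mathcal G$.

### 2.3 Smooth Problems

The case of one constraint is elementary, and we include it for comparison.

**Proposition 2.1** *If $s=1$, then $\mathcal G$ is at most countable.*

**Theorem 2.1** *For every $s\ge2$ there is a smooth problem, with $U=[-1,1]^2$ and with linear $F$ and $K$, in which the sliding mode method breaks down at every point of $[0,1]^s$ outside a countable union of line segments.*

Thus a gap can be typical both in measure and in category.

### 2.4 Analytic and Polynomial Problems

**Definition 2.2** A compact set $E\subset\mathbb R^s$ is *cuspidal* if for every $y\in E$ there are a polynomial curve $\gamma$ with $\gamma(0)=y$ and a positive integer $k$ such that

$$\operatorname{dist}(\gamma(\tau),E)\ge\tau^k\quad\text{for all small }\tau>0 .$$

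It is *parabolically cuspidal* if there are $c>0$ and $\tau_0\in(0,1]$ such that, for every $y\in E$, some $\nu\in[-1,1]^s$ satisfies

$$\operatorname{dist}(y+\tau\nu,E)\ge c\tau^2\quad\text{for all }\tau\in[0,\tau_0]. \tag{3}$$

Cuspidal sets are nowhere dense. The Lebesgue density theorem does not show that they are null, because a cusp may have density zero at its tip.

**Theorem 2.2** *In an analytic problem, either $\mathcal G$ lies in a compact set of measure zero, or it lies in a countable union of cuspidal sets. In both cases $\mathcal G$ is meager.*

**Theorem 2.3** *For every nonempty parabolically cuspidal set $E\subset[0,1]^s$ there is a polynomial problem with a compact convex control set in which the sliding mode method breaks down at every point of $E$.*

The control set in this theorem is not claimed to be semialgebraic.

As an illustration, let $s\ge2$, and let $W$ be the Weierstrass function $\sum_j2^{-j}\cos(2\pi4^jt)$, rescaled to take values in $[0,1]$. It is Hölder continuous with exponent $1/2$, so $E=\{y\in[0,1]^s:y_s=W(y_1)\}$ satisfies (3) with $\nu=(0,\dots,0,1)$. The graph of $W$ has Hausdorff dimension $3/2$ [20]. Hence the gap set of a polynomial problem can have dimension at least $s-1/2$, and it need not lie in countably many hypersurfaces.

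A *Besicovitch set* is a compact subset of $\mathbb R^d$ containing a unit segment in every direction. The Kakeya conjecture for the upper Minkowski dimension says that this dimension equals $d$ for every such set. It is known for $d=2$ [21] and $d=3$ [22]. To our knowledge, it is open for general $d$.

**Theorem 2.4** *If some Besicovitch set in some $\mathbb R^d$ has upper Minkowski dimension less than $d$, then for some $s$ there is a parabolically cuspidal set $E\subset[0,1]^s$ of positive measure.*

Theorems 2.2–2.4 combine as follows.

**Corollary 2.1** *Consider the following statements.*

- *$(A_s)$ Every cuspidal subset of $\mathbb R^s$ has measure zero.*
- *$(B_s)$ Every analytic problem with $s$ constraints has no gap for almost every $y$.*
- *$(C_s)$ Every polynomial problem with $s$ constraints and a compact convex control set has no gap for almost every $y$.*
- *$(D_s)$ Every parabolically cuspidal subset of $[0,1]^s$ has measure zero.*

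*Then $(A_s)\Rightarrow(B_s)\Rightarrow(C_s)\Rightarrow(D_s)$ for each $s$. If any one of these statements holds for all $s$, then every Besicovitch set in every $\mathbb R^d$ has upper Minkowski dimension $d$.*

## 3 Proofs of the Main Results

### 3.1 Two Lemmas and the Case of One Constraint

Put $\Phi(\mu)=K(x_\mu(1))$. We use the following form of Gamkrelidze's approximation lemma [1, Chapters 3 and 4].

**Lemma 3.1** *Let $\theta\mapsto\mu_\theta$ be an affine map from a finite-dimensional simplex into $\mathcal R$, and let $\varepsilon>0$. There are ordinary controls $u_\theta$ whose terminal states depend continuously on $\theta$ and differ from $x_{\mu_\theta}(1)$ by less than $\varepsilon$.*

*Proof of Proposition 2.1* Fix a countable base of convex relatively open subsets of $\mathcal R$. Let $y\in\mathcal G$ and $\bar V(y)<r<V(y)$. There is a set $O$ in the base such that $y\in\Phi(O)$ and the cost is less than $r$ on $O$. The set $\Phi(O)$ is an interval.

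Suppose that $y$ is an interior point of it. Then $O$ contains a segment at whose ends $\Phi-y$ has opposite signs. Lemma 3.1 and the intermediate value theorem give an ordinary process with $K=y$ and $F<r$, which is impossible. So $y$ is an endpoint of one of countably many intervals. $\square$

The next lemma completes both of our constructions.

**Lemma 3.2** *Let the control be $(u,v)\in U'\times[-1,1]$. Suppose that $v$ enters the system only through the equations*

$$\dot w=v,\qquad \dot J=-v^2, \tag{4}$$

*and that the state $J$ enters the data only as an additive term of $F$. If $V(y)=0$ is attained and every optimal process has $v=0$, then the sliding mode method breaks down at $y$.*

*Proof* Let $(\hat u,0)$ be optimal. Form the associated problem with the controls $(\hat u,1)$ and $(\hat u,-1)$, and take $\theta^1=\theta^2=\varepsilon\in(0,1/2]$. All states except $J$ stay unchanged, while $J(1)=-2\varepsilon$. This gives (a), and $\varepsilon=1/2$ gives $\bar V(y)\le-1$.

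The adjoint variable of $J$ is the constant $\alpha_0$. The minimum condition at $v=\pm1$ therefore reads $\pm p_w-\alpha_0\ge0$. Hence $\alpha_0=0$. $\square$

### 3.2 Proof of Theorem 2.1

The system will write the binary digits of $y$ one at a time. It also accumulates a penalty, and any positive penalty stops the writing after finitely many digits.

For $j\ge1$ set

$$t_j=1-\frac1j,\qquad I_j=[t_j,t_{j+1}],\qquad h_j=t_{j+1}-t_j,\qquad \delta_j=\frac{h_j}{12},\qquad \varepsilon_j=e^{-\sqrt j}.$$

If $j=(k-1)s+i$ with $1\le i\le s$, let $d_j=2^{-k}e_i$, where $e_1,\dots,e_s$ is the standard basis of $\mathbb R^s$. Choose nonnegative $C^\infty$ functions on $\mathbb R$ as follows:

- $\varphi=0$ on $(-\infty,1/3]$ and $\varphi=1$ on $[2/3,\infty)$;
- $\psi$ has support in $(0,1)$ and equals $1$ on $[1/6,5/6]$;
- $\chi$ has support in $(1/2,5/8)$ and integral $1$;
- $\tilde\chi$ has support in $(1/4,1)$ and equals $1$ on $[1/2,3/4]$.

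The controls are $u,v\in[-1,1]$. The states are the scalars $\tau,\xi,w,J,D$ and the vector $Y\in\mathbb R^s$. They obey (4) and

$$\dot\tau=1,\qquad\dot\xi=u,\qquad
\dot D=w^2+\sum_{j\ge1}\frac{6\varepsilon_j}{\delta_j}\,\tilde\chi\Big(\frac{\tau-t_j}{h_j}\Big)\psi\Big(\frac{\xi}{\delta_j}\Big), \tag{5}$$

$$\dot Y=\sum_{j\ge1}\frac1{h_j}\,\chi\Big(\frac{\tau-t_j}{h_j}\Big)\,\varphi\Big(\frac{\xi}{\delta_j}\Big)\,\varphi\Big(\frac{\varepsilon_j-D}{\varepsilon_j-\varepsilon_{j+1}}\Big)\,d_j . \tag{6}$$

Put $F=J$ and $K=Y$. We call the last scalar factor in the $j$th term of (6) the $j$th *gate*. It equals $1$ if $D\le\varepsilon_{j+1}$ and $0$ if $D\ge\varepsilon_j$.

We have $1/h_j=O(j^2)$ and $1/(\varepsilon_j-\varepsilon_{j+1})=O(je^{\sqrt j})$. So the derivatives of order $k$ of the $j$th terms in (5) and (6) are bounded, respectively, by

$$C_kj^{2k+2}e^{-\sqrt j}\qquad\text{and}\qquad C_kj^{2k+2}e^{k\sqrt j}\,2^{-j/s}.$$

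Both bounds are summable in $j$. Thus the system is $C^\infty$, and its relaxed trajectories are uniformly bounded.

*Every $y\in[0,1]^s$ is attained with zero cost.* Write $y=\sum b_jd_j$ with $b_j\in\{0,1\}$, and take $v=0$. In the first quarter of $I_j$, steer $\xi$ to $b_j\delta_j$, and keep it there until $t_{j+1}$. This is possible because $\delta_j\le h_j/4$ and, for $j\ge2$, $\delta_{j-1}\le h_j/4$. Then $D\equiv0$, $J\equiv0$ and $Y(1)=y$.

*If a process has $D(1)>0$, then at most one coordinate of $Y(1)$ is not a dyadic rational.* The function $D$ is continuous and nondecreasing. So there is a first index $j$ with $D(t_{j+1})>\varepsilon_{j+1}$.

For $i>j$ we have $D\ge\varepsilon_i$ on $I_i$, and the $i$th term of (6) vanishes.

For $i<j$ we have $D\le\varepsilon_{i+1}$ on $I_i$, and the $i$th gate equals $1$. Suppose that $\xi/\delta_i\in[1/3,2/3]$ at some time in $t_i+h_i[1/2,5/8]$. Since $|\dot\xi|\le1$ and $\delta_i/6<h_i/8$, both cutoffs in the $i$th term of (5) equal $1$ during the following time interval of length $\delta_i/6$. Then $D(t_{i+1})\ge\varepsilon_i>\varepsilon_{i+1}$, a contradiction. By continuity, $\varphi(\xi/\delta_i)$ is therefore identically $0$ or identically $1$ on $t_i+h_i[1/2,5/8]$. The $i$th term contributes $0$ or $d_i$ to $Y(1)$.

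Consequently $Y(1)$ is a dyadic vector plus a multiple of $d_j$, as claimed.

The points of $[0,1]^s$ with at most one nondyadic coordinate form a countable union of segments. For any other $y\in[0,1]^s$, every admissible process has $D(1)=0$. Hence it has $w\equiv0$, $v=0$ and zero cost. Lemma 3.2 completes the proof. $\square$

### 3.3 Proof of Theorem 2.2

The set $\Phi(\mathcal R)$ is compact and contains $\mathcal G$. If it has measure zero, the first alternative holds. We assume from now on that it has positive measure.

For $\mu^0,\mu\in\mathcal R$, the derivative of $\Phi(\mu^0+\theta(\mu-\mu^0))$ at $\theta=0$ is

$$\mathrm d\Phi(\mu^0;\mu)=K'(x^0(1))\int_0^1M(t)\int_Uf(x^0(t),u)\,(\mu_t-\mu_t^0)(\mathrm du)\,\mathrm dt. \tag{7}$$

Here $x^0=x_{\mu^0}$, and $M(t)$ is the transition matrix of the linearized equation from time $t$ to time $1$.

**Lemma 3.3** *There are $\mu^0,\dots,\mu^s\in\mathcal R$ such that the vectors $\mathrm d\Phi(\mu^0;\mu^i)$, $i=1,\dots,s$, are linearly independent.*

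*Proof* Let $\mathcal O\subset\mathbb R^{1+n}$ be the orbit of the origin under the analytic vector fields $(1,f(\cdot,u))$, $u\in U$. We use two standard facts [23, Chapters 5 and 8].

- By the Nagano–Sussmann theorem, $\mathcal O$ is a connected immersed submanifold on which these fields are bracket generating. The relaxed system restricts to $\mathcal O$.
- By the construction in the proof of Krener's theorem, there are piecewise constant controls of arbitrarily small total duration for which the map from the durations of the pieces to the endpoint in $\mathcal O$ has rank $\dim\mathcal O$.

Time is a submersion on $\mathcal O$, so its level sets $\mathcal O_t$ are manifolds. By Sard's theorem, the critical values of $K|_{\mathcal O_1}$ form a null set. Hence $K|_{\mathcal O_1}$ is a submersion at the endpoint of some relaxed control $\bar\mu$.

Replace $\bar\mu$ on a short interval $[0,\varepsilon]$ by a piecewise constant control as above, and call the result $\mu^0$. With $\varepsilon$ fixed, the map from the switching times to $\mathcal O_\varepsilon$ is a submersion. The flow of $\bar\mu$ is a local diffeomorphism from $\mathcal O_\varepsilon$ to $\mathcal O_1$. For small $\varepsilon$, continuous dependence on the manifold $\mathcal O$ shows that $K|_{\mathcal O_1}$ is still a submersion at the endpoint of $\mu^0$. So the derivatives of $K(x(1))$ with respect to the switching times span $\mathbb R^s$.

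For a switch from $u'$ to $u''$ at time $t$, this derivative equals

$$K'(x^0(1))\,M(t)\big(f(x^0(t),u')-f(x^0(t),u'')\big).$$

By (7), it is the limit of $h^{-1}\mathrm d\Phi(\mu^0;\mu^h)$ as $h\downarrow0$, where $\mu^h$ is obtained by delaying the switch by $h$. Thus the vectors $\mathrm d\Phi(\mu^0;\mu)$, $\mu\in\mathcal R$, span $\mathbb R^s$. $\square$

Let $B_r$ be the set of values of $K$ on ordinary processes with cost less than $r$.

**Lemma 3.4** *Let $\hat\mu\in\mathcal R$ have cost less than $r$. There are a polynomial curve $\gamma$ with $\gamma(0)=\Phi(\hat\mu)$ and an integer $k$ such that, for small $\tau>0$, the ball of radius $\tau^k$ about $\gamma(\tau)$ lies in $B_r$.*

*Proof* On the simplex $\Sigma=\{\theta\in\mathbb R^{s+1}:\theta_i\ge0,\ \sum\theta_i\le1\}$ define

$$\Psi(\theta)=\Phi\Big(\hat\mu+\sum_{i=0}^s\theta_i(\mu^i-\hat\mu)\Big).$$

The corresponding differential equation is affine in $\theta$. Its right-hand side extends holomorphically in $x$, with uniform bounds, to a fixed complex neighborhood of a compact set containing all trajectories. Therefore $\Psi$ is analytic near $\Sigma$.

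By Lemma 3.3, $\Psi'$ has rank $s$ at the vertex corresponding to $\mu^0$. So some $s\times s$ submatrix $L(\theta)$ of $\Psi'(\theta)$ is invertible at an interior point $\theta^*$ of $\Sigma$. The function $\tau\mapsto\det L(\tau\theta^*)$ is analytic on $[0,1]$ and is not identically zero. Hence, for some integer $l\ge1$ and all small $\tau>0$,

$$\|L(\tau\theta^*)^{-1}\|\le C\tau^{-l}.$$

Let $h$ range over the closed ball of radius $\tau^{l+1}$ in the $s$ coordinates selected by $L$. For small $\tau$, the points $\tau\theta^*+h$ lie in $\Sigma$ and have cost less than $r$. Lemma 3.1 gives ordinary processes of cost less than $r$ whose values $\tilde\Psi(h)$ of $K$ are continuous in $h$ and lie within $\tau^{2l+2}$ of $\Psi(\tau\theta^*+h)$.

Suppose that $|y'-\Psi(\tau\theta^*)|\le\tau^{2l+2}$. By Taylor's formula, the map

$$h\mapsto h+L(\tau\theta^*)^{-1}\big(y'-\tilde\Psi(h)\big)$$

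takes values of size $O(\tau^{l+2})$. For small $\tau$ it maps the ball into itself, and Brouwer's theorem gives $y'\in B_r$. It remains to take for $\gamma$ the Taylor polynomial of degree $2l+2$ of $\Psi(\tau\theta^*)$, and to put $k=2l+3$. $\square$

Let $A_r$ be the compact set of values of $\Phi$ on relaxed controls with cost at most $r$. For rational $r<r'$, the compact set $A_r\setminus\operatorname{int}B_{r'}$ is cuspidal by Lemma 3.4. A point $y\in\mathcal G$ belongs to it whenever $\bar V(y)<r<r'<V(y)$. This proves Theorem 2.2. $\square$

### 3.4 A Polynomial Functional with a Segment of Critical Values

To prove Theorem 2.3, it is not enough to list the points of $E$ in the control set, because integration in time replaces them by their convex hull. We need outputs that do not react to mixing to first order. They will be critical values of a polynomial functional.

Let $\mathrm i$ be the imaginary unit, and set

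$$\omega=\frac{37\pi}{\ln2},\qquad \eta=3-\mathrm i\omega,\qquad \zeta(t)=t^\eta,\qquad r(t)=\operatorname{Im}\zeta(t)=t^3\sin\Big(\omega\ln\frac1t\Big),$$

with $\zeta(0)=0$. The zeros of $r$ in $(0,1]$ are the points $t_j=2^{-j/37}$, $j\ge0$. (The notation of Sect. 3.2 is no longer in use.) Put $c_0=\int_0^1r^{12}\,\mathrm dt$. Since $r(t_jt)=\pm t_j^3r(t)$ and $t_j^{37}=2^{-j}$, we have

$$\int_{t_{j+1}}^{t_j}r^{12}\,\mathrm dt=c_0\,2^{-j-1}. \tag{8}$$

For a Lipschitz curve $X=(\xi,z,p):[0,1]\to\mathbb R\times\mathbb C\times\mathbb C=\mathbb R^5$ with $X(0)=0$, define

$$\mathcal L(t,X,\dot X)=3\xi^2(\operatorname{Im}z)^4-2\xi^3-\operatorname{Re}\big[z\big(t\dot p+(1+\eta)p\big)\big],$$

$$\mathcal I(X)=\frac1{c_0}\Big(\int_0^1\mathcal L(t,X,\dot X)\,\mathrm dt+\operatorname{Re}p(1)\Big). \tag{9}$$

The integrand $\mathcal L$ is a real polynomial, affine in $\dot X$. For a binary sequence $b=(b_0,b_1,\dots)$, write $[b]=\sum_jb_j2^{-j-1}$.

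**Lemma 3.5** *To each binary sequence $b$ one can assign a $C^2$ curve $X_b$ with $X_b(0)=0$ so that the following hold, with constants independent of the sequences.*

(a) *The functions $\dot X_b$ and $\ddot X_b$ are uniformly bounded and uniformly Lipschitz.*

(b) *If $b$ and $b'$ agree at all indices less than $j$, then $\|\dot X_b-\dot X_{b'}\|_\infty\le C2^{-j/4}$.*

(c) *If $X(0)=0$ and $\|\dot X\|_\infty\le R$, then $|\mathcal I(X)-[b]|\le C_R\|\dot X-\dot X_b\|_1^2$.*

*Proof* Let $\xi_b=b_jr^4$ on $[t_{j+1},t_j]$, and $\xi_b(0)=0$. Put

$$g_b=\xi_b^2r^3,\qquad p_b(t)=-12\,\mathrm i\int_0^1\vartheta^\eta g_b(t\vartheta)\,\mathrm d\vartheta,\qquad X_b=(\xi_b,\zeta,p_b).$$

The functions $r^4$ and $r^{11}$ vanish to order at least four at every $t_j$. Hence $\xi_b$ and $g_b$ are $C^3$, and

$$|\xi_b^{(k)}(t)|\le Ct^{12-k},\qquad|g_b^{(k)}(t)|\le Ct^{33-k},\qquad 0\le k\le3.$$

The third derivative of $\zeta$ is bounded on $(0,1]$. Differentiating under the integral sign in $p_b$ now gives (a).

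In the situation of (b), the differences $\xi_b-\xi_{b'}$ and $g_b-g_{b'}$ vanish on $[t_j,1]$. Their first derivatives are therefore $O(t_j^{11})$, and so is that of $p_b-p_{b'}$. Since $11/37>1/4$, (b) follows.

To prove (c), note that every Lipschitz function $p$ satisfies

$$\int_0^1\zeta\,\big(t\dot p+(1+\eta)p\big)\,\mathrm dt=\int_0^1\frac{\mathrm d}{\mathrm dt}\big(t^{1+\eta}p\big)\,\mathrm dt=p(1).$$

So the terms of (9) containing $p$ cancel when $z=\zeta$. Together with (8), this gives $\mathcal I(X_b)=[b]$. It also shows that the first variation of $\mathcal I$ in $p$ vanishes at $X_b$.

The first variation in $\xi$ vanishes because $6\xi_b(r^4-\xi_b)=0$.

Finally, $t^{1+\eta}p_b(t)=-12\,\mathrm i\int_0^t\sigma^\eta g_b(\sigma)\,\mathrm d\sigma$, whence $t\dot p_b+(1+\eta)p_b=-12\,\mathrm ig_b$. The derivative of $\mathcal L$ in a direction $\delta z$ is thus

$$12g_b\operatorname{Im}\delta z+12g_b\operatorname{Re}(\mathrm i\,\delta z)=0.$$

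So $X_b$ is a critical point of $\mathcal I$. With $\delta X=X-X_b$, the Taylor remainder of $\mathcal L$ is $O(|\delta X|^2+|\delta X||\delta\dot X|)$. Since $\|\delta X\|_\infty\le\|\delta\dot X\|_1$, we obtain (c). $\square$

### 3.5 Proof of Theorem 2.3

We first show that one polynomial system can reproduce any compact subset of a cube through the choice of its control set alone.

**Theorem 3.1** *For every $q\ge1$ there are a polynomial system of the form (2), affine in the control, polynomials $Y=(Y_1,\dots,Y_q)$ and $D$ of the terminal state, and a constant $C_*$ with the following property. For every nonempty compact set $\mathcal N\subset[0,1]^q$ there is a compact convex control set $U$ for which the trajectories are uniformly bounded and*

(i) *every process satisfies $D\ge0$ and $\operatorname{dist}(Y,\mathcal N)\le C_*D^2$;*

(ii) *every point of $\mathcal N$ is the value of $Y$ on a process with $D=0$.*

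*Proof* For a binary sequence $b$, define $a(b)\in\mathbb R^{16}$ by

$$a_l(b)=\sum_{k\ge0}b_{16k+l}\,4^{-k},\qquad l=0,\dots,15.$$

If $b$ and $b'$ first differ at $j=16k+l$, then $|a_l(b)-a_l(b')|\ge\frac23\,4^{-k}$. Hence $|a(b)-a(b')|_2^2\ge\frac49\,2^{-j/4}$.

From now on, $b$ denotes a $q$-tuple of binary sequences. We define $[b]\in[0,1]^q$, $X_b(t)\in\mathbb R^{5q}$ and $a(b)\in\mathbb R^{16q}$ componentwise. Lemma 3.5(b) gives

$$\|\dot X_b-\dot X_{b'}\|_\infty\le C\,|a(b)-a(b')|_2^2 . \tag{10}$$

The control is $u=(u^0,u^1,\sigma,a,\varrho)\in\mathbb R^{5q}\times\mathbb R^{5q}\times\mathbb R\times\mathbb R^{16q}\times\mathbb R$. The states are $T$, $X=(X^1,\dots,X^q)$ with $X^i=(\xi^i,z^i,p^i)$, $I=(I_1,\dots,I_q)$, $A$ and $S$. They start from zero and satisfy

$$\dot T=1,\qquad \dot X=u^0+Tu^1,\qquad \dot I_i=\mathcal L(T,X^i,\dot X^i),\qquad \dot A=a,\qquad \dot S=T^2-2T\sigma+\varrho .$$

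In the third equation, $\dot X^i$ stands for its expression from the second. The system is polynomial, triangular and affine in $u$. Set

$$Y_i=\frac{I_i(1)+\operatorname{Re}p^i(1)}{c_0}=\mathcal I(X^i),\qquad D=S(1)-|A(1)|_2^2 .$$

The set $\mathcal B=\{b:[b]\in\mathcal N\}$ is compact in the product topology. Let $U$ be the closed convex hull of the points

$$u(\sigma,b)=\big(\dot X_b(\sigma)-\sigma\ddot X_b(\sigma),\ \ddot X_b(\sigma),\ \sigma,\ a(b),\ \sigma^2+|a(b)|_2^2\big),\qquad\sigma\in[0,1],\ b\in\mathcal B .$$

By Lemma 3.5(a), the set $U$ and all trajectories are bounded independently of $\mathcal N$.

For $b\in\mathcal B$, the control $t\mapsto u(t,b)$ gives $X=X_b$, $A(1)=a(b)$ and $S(1)=|a(b)|_2^2$. Thus $Y=[b]$ and $D=0$, which proves (ii).

Now take an arbitrary process. Put $\bar a=A(1)$ and

$$\ell(t,u)=t^2-2t\sigma+\varrho-2\langle a,\bar a\rangle+|\bar a|_2^2 .$$

The function $\ell$ is affine in $u$, and $\int_0^1\ell(t,u(t))\,\mathrm dt=D$. At the points generating $U$,

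$$\ell(t,u(\sigma,b'))=(t-\sigma)^2+|a(b')-\bar a|_2^2 .$$

Choose $b\in\mathcal B$ minimizing $|a(b)-\bar a|_2$. Then $|a(b')-a(b)|_2\le2|a(b')-\bar a|_2$ for all $b'\in\mathcal B$.

For $u=u(\sigma,b')$, the vector $u^0+tu^1$ is the first-order Taylor polynomial of $\dot X_{b'}$ at $\sigma$, evaluated at $t$. By Lemma 3.5(a) and (10),

$$|u^0+tu^1-\dot X_b(t)|\le C\,\ell(t,u),\qquad t\in[0,1]. \tag{11}$$

The left-hand side of (11) is convex in $u$ and the right-hand side is affine. Hence (11) holds for every $u\in U$.

Integrating (11) along the process, we get $D\ge0$ and $\|\dot X-\dot X_b\|_1\le CD$. Lemma 3.5(c) now gives $|Y-[b]|\le C_*D^2$. Since $[b]\in\mathcal N$, this proves (i). $\square$

*Proof of Theorem 2.3* Let $\mathbf 1=(1,\dots,1)\in\mathbb R^s$, and set

$$\mathcal N=\Big\{\Big(y,\frac{\nu+\mathbf 1}2\Big):\ y\in E,\ \nu\in[-1,1]^s,\ (3)\text{ holds}\Big\}\subset[0,1]^{2s}.$$

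This set is compact, and its projection on the first factor is $E$. Apply Theorem 3.1 with $q=2s$, and write $Y=(Y',Y'')$ with $Y',Y''\in\mathbb R^s$.

Add a control $v\in[-1,1]$, the equations (4), and a state $Z$ with $\dot Z=w^2$. Choose $\Lambda>0$ with $c\Lambda^2>3C_*$, and define

$$\tau=\Lambda\,(D+Z(1)),\qquad K=Y'+\tau\,(2Y''-\mathbf 1),\qquad F=J(1)+\frac{\tau}{\tau_0}.$$

These are polynomials of the terminal state, and $\tau\ge\Lambda D\ge0$ on every process. By Theorem 3.1(ii), every point of $E$ is attained with $v=0$, $\tau=0$ and $F=0$.

Consider any process. There are three cases.

- If $\tau=0$, then $w\equiv0$. Hence $v=0$ and $F=0$.
- If $\tau>\tau_0$, then $F>0$, because $J(1)\ge-1$.
- If $0<\tau\le\tau_0$, Theorem 3.1(i) gives $y\in E$ and $\nu$ satisfying (3) such that
$$|K-(y+\tau\nu)|\le(1+2\tau)\,C_*D^2\le\frac{3C_*}{\Lambda^2}\,\tau^2<c\tau^2 .$$
By (3), $K\notin E$.

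So for each $y\in E$ the value $V(y)=0$ is attained, and every optimal process has $v=0$. Lemma 3.2 completes the proof. $\square$

### 3.6 Proof of Theorem 2.4

Assume that some Besicovitch set in $\mathbb R^d$ has upper Minkowski dimension less than $d$. We first turn it into a family of lines that start from all points of a cube and then pass through very small sets. It is essential that the exponent $A$ below does not depend on $B$.

**Lemma 3.6** *There is an integer $A\ge2$ such that, for every integer $B\ge1$, there is a dimension $N$ with the following property. For all small $\rho>0$ there is a map $g:[0,1)^N\to\mathbb R^N$ such that*

(a) *$|g|\le\rho^{-A}$, and $g$ takes at most $\rho^{-2AN}$ values;*

(b) *for every $\sigma\in[\rho,1]$, the open $\rho^A$-neighborhood of $\{Y+\sigma g(Y):Y\in[0,1)^N\}$ has measure at most $\rho^B$.*

*Proof* It suffices to treat $B=1$, since the general case follows by taking the Cartesian product of $B$ copies of $g$.

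Put $k=d-1$. Dilate the Besicovitch set and take the union of finitely many of its translates along the first axis. This does not change its dimension. It allows us to assume that, for each $Y\in[0,1]^k$, the set contains a segment

$$\{(t,\,a(Y)+tY):0\le t\le2\}.$$

The map $a$ is bounded.

Let $S_t=\{a(Y)+tY:Y\in[0,1]^k\}$, and let $m(t)$ be the measure of the open $3\delta$-neighborhood of $S_t$. The function $m$ is lower semicontinuous, and it is bounded by a constant independent of $\delta\le1$. By the assumption on the dimension, there is $\kappa>0$ such that

$$\int_0^2m(t)\,\mathrm dt\le\delta^{2\kappa}\quad\text{for all small }\delta .$$

Call $t$ *good* if $m(t)\le\delta^\kappa$. The points of $[0,2]$ that are not good have measure at most $\delta^\kappa$.

Fix an integer $P>2/\kappa$, and choose $\theta_1,\dots,\theta_P\in[0,1]$ independently and uniformly. For a given $\bar t\in[0,1]$, the probability that none of the points $\bar t+\theta_i$ is good is at most $\delta^2$. The grid $\delta\mathbb Z\cap[0,1]$ has at most $2/\delta$ points. For small $\delta$ we can therefore fix the $\theta_i$ so that, for each point $\bar t$ of this grid, some $\bar t+\theta_i$ is good.

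Take an integer $A\ge2$ with $A\kappa\ge kP+2$, and put $\delta=\rho^A$ and $N=kP$. For $Y\in[0,1)^k$, let $\bar Y$ be obtained by rounding each coordinate down to a multiple of $\delta$. Define

$$g_i(Y)=\rho^{-1}\big(a(\bar Y)+\theta_i\bar Y\big),\qquad g(Y^1,\dots,Y^P)=\big(g_1(Y^1),\dots,g_P(Y^P)\big).$$

Property (a) holds for small $\rho$.

Let $\sigma\in[\rho,1]$ and $t=\rho/\sigma\in[\rho,1]$. Choose a grid point $\bar t$ with $|t-\bar t|<\delta$. Then

$$Y+\sigma g_i(Y)=t^{-1}\big(a(\bar Y)+\theta_i\bar Y+tY\big),$$

and the vector in parentheses is within $2\delta$ of $S_{\bar t+\theta_i}$. So the $\delta$-neighborhood of $\{Y+\sigma g_i(Y):Y\in[0,1)^k\}$ has measure at most $\rho^{-k}m(\bar t+\theta_i)$.

The set in (b) is the product of these $P$ neighborhoods, and at least one of the points $\bar t+\theta_i$ is good. Its measure is thus at most $C\rho^{-kP}\delta^\kappa\le C\rho^2\le\rho$. $\square$

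We now use this lemma on a sequence of adjacent ranges of scales. Consecutive ranges are assigned to different blocks of coordinates, so that they do not interfere.

Take $B=8A+2$ and the corresponding $N$. Put $\epsilon=1/(8A)$, and choose an integer $M$ such that

$$Q:=(1+\epsilon)^M\ge2AN+1 .$$

In particular, $Q\ge3$. Let $s=MN$, and split $\mathbb R^s$ into $M$ blocks of dimension $N$. For any integer $i$, denote by $y^{(i)}$ the block of $y$ with number $i$ modulo $M$.

For a small $\ell_0>0$ and $i\ge0$, set

$$\ell_{i+1}=\ell_i^{1+\epsilon},\qquad\rho_i=\frac{\ell_{i+1}}{\ell_i}=\ell_i^{\epsilon},\qquad\lambda_i=\ell_i^{3/2}.$$

Thus $\rho_i^A=\ell_i^{1/8}$. Let $G_i$ be the map given by Lemma 3.6 for $\rho=\rho_i$. With $\{\cdot\}$ denoting the coordinatewise fractional part, put

$$\nu_i(y)=\frac{\lambda_i}{\ell_i}\,G_i\big(\{y^{(i)}/\lambda_i\}\big)\in\mathbb R^N,\qquad\text{so that}\qquad|\nu_i(y)|\le\ell_i^{3/8}.$$

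Define $\nu(y)\in\mathbb R^s$ by

$$\nu(y)^{(i)}=\sum_{j\ge0,\ j\equiv i\ (\mathrm{mod}\ M)}\nu_j(y).$$

For small $\ell_0$ we have $|\nu(y)|\le1$.

**Lemma 3.7** *If $\ell_0$ is small enough, then for each $i\ge0$ there is an open set $\Omega_i\subset\mathbb R^N$ with the following properties.*

(a) *$\operatorname{meas}(\Omega_i\cap[0,1]^N)\le2^N\rho_i$.*

(b) *If $y,z\in\mathbb R^s$, $\tau\in[\ell_{i+1},\ell_i]$ and $|z-y-\tau\nu(y)|\le\tau^2$, then $z^{(i)}\in\Omega_i$.*

*Proof* Write $\nu(y)^{(i)}=\nu^-(y)+\nu_i(y)+\nu^+(y)$, where $\nu^-$ and $\nu^+$ collect the terms with $j<i$ and $j>i$. By Lemma 3.6(a), the set $\mathcal V$ of values of $\nu^-$ has at most

$$\prod_{l\ge1}\rho_i^{-2ANQ^{-l}}=\rho_i^{-2AN/(Q-1)}\le\rho_i^{-1}$$

elements. Since $Q\ge3$, for small $\ell_0$ we also have

$$|\nu^+(y)|\le\sum_{l\ge1}\ell_i^{3Q^l/8}\le\ell_i .$$

Choose a set $\mathcal T\subset[\ell_{i+1},\ell_i]$ of at most $\ell_i^{-1}=\rho_i^{-8A}$ points such that every point of this interval is within $\ell_i^2$ of $\mathcal T$. For $\bar\tau\in\mathcal T$, let $H_{\bar\tau}$ be the neighborhood in Lemma 3.6(b) for the map $G_i$ and $\sigma=\bar\tau/\ell_i$. Put

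$$\Omega_i=\bigcup_{\bar\tau\in\mathcal T}\ \bigcup_{e\in\mathcal V}\ \big(\bar\tau e+\lambda_i(\mathbb Z^N+H_{\bar\tau})\big).$$

Each set in this union is $\lambda_i$-periodic and occupies a fraction at most $\rho_i^B$ of a period cell. There are at most $\rho_i^{-8A-1}$ such sets, and $[0,1]^N$ is covered by at most $(2/\lambda_i)^N$ cells. Since $B=8A+2$, we obtain (a).

For (b), take $\bar\tau\in\mathcal T$ with $|\tau-\bar\tau|\le\ell_i^2$. Then

$$\big|z^{(i)}-\bar\tau\nu^-(y)-\big(y^{(i)}+\bar\tau\nu_i(y)\big)\big|\le\tau^2+|\tau-\bar\tau|+\bar\tau|\nu^+(y)|\le3\ell_i^2<\ell_i^{13/8}=\lambda_i\rho_i^A .$$

With $Y=\{y^{(i)}/\lambda_i\}$, we have

$$y^{(i)}+\bar\tau\nu_i(y)\in\lambda_i\Big(\mathbb Z^N+Y+\frac{\bar\tau}{\ell_i}\,G_i(Y)\Big).$$

Hence $z^{(i)}\in\Omega_i$. $\square$

Finally, set

$$E=\{y\in[0,1]^s:\ y^{(i)}\notin\Omega_i\ \text{ for all }i\ge0\}.$$

This set is compact. By Lemma 3.7(a),

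$$\operatorname{meas}E\ge1-2^N\sum_{i\ge0}\rho_i,$$

which is positive for small $\ell_0$. Every $\tau\in(0,\ell_0]$ belongs to some interval $[\ell_{i+1},\ell_i]$. By Lemma 3.7(b), no point of $E$ is then within $\tau^2$ of $y+\tau\nu(y)$. So (3) holds with $c=1$ and $\tau_0=\ell_0$, and Theorem 2.4 is proved. $\square$

## 4 Conclusions

We have asked whether the Lyusternik condition, which justifies the sliding mode method, becomes unnecessary for almost every right-hand side of the endpoint equality constraints. With one constraint, gaps occur for at most countably many right-hand sides. With two or more constraints and smooth data, they can occur almost everywhere in a cube, and all optimal processes can be strictly abnormal there.

Analyticity makes the gap set meager. Whether it also makes it null is not settled here. By Corollary 2.1, a positive answer for all numbers of constraints and all compact convex control sets would imply the Kakeya conjecture for the upper Minkowski dimension, even if the data are polynomial.

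This barrier leaves two questions untouched. Is the gap set of an analytic problem null when there are exactly two constraints? Is it null for any number of constraints when the control set is finite or semialgebraic?
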